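# Approximability of node-weighted Steiner tree in graphs of bounded independence

Claude

*Autonomous unpublished manuscript*

**Abstract** The node-weighted Steiner tree problem (NWST) asks for a cheapest connected set of nodes that contains given terminals. Xu et al. (Optim Lett, 2010) approximated it within $1+\ln 5+\varepsilon$ in unit disk graphs. We study NWST in classes of *bounded independence*, a general model of wireless networks in which every two-hop neighborhood has bounded independence number, and show that its complexity there is governed by induced minors. If such a class excludes some induced minor, then NWST has a deterministic efficient polynomial-time approximation scheme, which allows arbitrary nonnegative weights and needs no geometric representation. If it excludes a planar induced minor, then NWST is solvable in polynomial time. Conversely, if every planar graph (respectively, every graph) can be realized in polynomial time as an induced minor of a member, then NWST is NP-hard (respectively, NP-hard to approximate within any factor below $96/95$). For quasi unit disk graphs, the boundary between approximation schemes and hardness is exactly at inner radius $1/\sqrt2$. The scheme also applies to the edge-weighted Steiner tree problem in graphs excluding a fixed minor.

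**Keywords** Node-weighted Steiner tree · Bounded independence · Induced minor · Approximation scheme

## 1 Introduction

An instance of the node-weighted Steiner tree problem (NWST) consists of a graph $G=(V,E;c)$ with nonnegative rational node weights and a set $S$ of at least two *terminals* in one component of $G$. A node set is *connected* if it induces a connected subgraph. The task is to find a connected set $U\supseteq S$ of least weight $c(U)$. We take the terminals to have weight zero, which only makes approximation harder, and we write $smt(S)$ for the optimum.

In general graphs NWST contains Set Cover, and Klein and Ravi [15] gave a logarithmic approximation. For unit disk graphs (UDGs), Zou et al. [24] obtained the ratio $3.875$, and Xu et al. [23] improved it to $1+\ln5+\varepsilon$. Li et al. [20] gave a polynomial-time approximation scheme (PTAS) under a locality assumption on the terminals. Recently, Kisfaludi-Bak and Marx [14] gave an *efficient* PTAS (EPTAS), one with running time $f(\varepsilon)\cdot\mathrm{poly}$, for the unweighted problem on intersection graphs of similarly sized fat polygons, given with their representation. They also proved APX-hardness for unit balls in $\mathbb R^3$. Their scheme extends that of Borradaile, Klein and Mathieu [7] for edge-weighted planar graphs, and relies on the topology of the plane. For edge-weighted graphs excluding a minor, Cohen-Addad [9] gave a quasi-polynomial scheme, and the existence of a PTAS is listed as open in [19].

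The analysis in [23] uses only that few mutually non-adjacent nodes fit around a node. This packing property is shared by the common models of wireless networks [18, 21]. We say that a graph has *local independence* at most $d$ if no node has $d+1$ mutually non-adjacent nodes within two hops. A class has *bounded independence* if one value of $d$ serves all its members. Examples are UDGs, quasi unit disk graphs, unit ball graphs of fixed dimension, and graphs of bounded degree. A graph $H$ is an *induced minor* of $G$ if it can be obtained from $G$ by deleting nodes and contracting edges.

In this paper, we classify NWST on classes of bounded independence as shown in Table 1. The two hardness entries assume that the induced minors can be constructed in polynomial time. Some assumption of this kind is necessary (Sect. 5.2).

**Table 1** NWST in a class of bounded independence (Theorem 5.3)

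| Excluded induced minors | Complexity |
|---|---|
| some planar graph | polynomial time |
| some graph, but no planar graph | EPTAS; NP-hard |
| none | NP-hard to approximate within any factor below $96/95$ |

The main result is the EPTAS (Theorem 4.2). It covers UDGs with arbitrary weights and without coordinates, and it yields sharp thresholds for quasi unit disk graphs and for unit ball graphs in a slab (Theorem 5.4). We prove it under a weaker hypothesis that involves only the nodes of positive weight, so it also covers edge-weighted graphs excluding a minor (Corollary 4.3). Its dependence on $1/\varepsilon$ is doubly exponential, whereas [7, 14] achieve a singly exponential dependence in their settings.

The scheme uses no embedding, spanner or structure theorem. The $k$-restricted Steiner covers of [23] allow us to treat widely different distance scales one after another. Within one scale, any broken connection can be repaired at a bounded price. We can therefore split the terminals into groups of bounded size and solve each group exactly.

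Several ingredients come from earlier work. The sampling argument in Lemma 3.4 is due to Korhonen and Lokshtanov [17]. Separators covered by few balls or stars appear in [5, 12]. Our decomposition is a node-weighted relative of these, whose size is measured against the number of terminals. We also use ball growing [2] and shifting [3]. Shifting over cost scales was used for facility location in [10].

The following notation is used throughout. For $X\subseteq V$, $N[X]$ is the closed neighborhood of $X$, and $\alpha(X)$ is the independence number of the induced subgraph $G[X]$. Two node sets *touch* if they intersect or are joined by an edge. Thus $H$ is an induced minor of $G$ exactly when $G$ has disjoint connected *branch sets*, one for each node of $H$, such that two of them touch if and only if the corresponding nodes are adjacent. Let $V_+$ be the set of nodes of positive weight. We call $G$ *$d$-bounded* if

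$$\alpha\big(N[\,N[u]\cap V_+]\big)\le d\qquad\text{for every }u\in V_+ .$$

In particular, $\alpha(N[u])\le d$ for $u\in V_+$. A graph of local independence at most $d$ is $d$-bounded under all weights, and $d$-boundedness survives deleting nodes and setting weights to zero. The *distance* between two terminals is the least weight of a path joining them. We write $K[S]$ for the complete graph on $S$ with these distances as lengths, and $mst(S)$ for the length of its minimum spanning tree.

## 2 *k*-Restricted Steiner cover

For $\tau\subseteq S$, let $cost(\tau)$ be the least weight of a connected set containing $\tau$. Following [23], a *$k$-restricted Steiner cover* of $S$ is a family of subsets of $S$, each of size between $2$ and $k$, that forms a connected hypergraph on $S$. Its cost is the sum of the costs of its members, and $smt_k(S)$ is the least cost of such a cover. Note that $smt_2(S)=mst(S)$.

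We use the following theorem of Borchers and Du [6]. If $k=2^q$, then in any graph with nonnegative *edge* lengths there is a $k$-restricted Steiner cover whose members have Steiner trees of total length at most $1+1/q$ times that of a shortest Steiner tree for all the terminals. A node-weighted version for trees of degree at most five is proved in [23]. We need one for every degree bound.

**Lemma 2.1** *If $G$ is $d$-bounded and $k=2^q$ with $q\ge1$, then $smt_k(S)\le\big(1+\frac{d+1}{q}\big)smt(S)$. In particular, $mst(S)\le(d+2)\,smt(S)$.*

*Proof* Take a depth-first search tree of the subgraph induced by an optimal solution, and prune non-terminal leaves repeatedly. Call the result $T$. The children of any node are mutually non-adjacent in $G$, so every node of positive weight has degree at most $d+1$ in $T$. Give each edge $uv$ of $T$ the length $w(uv)=c(u)+c(v)$. Then $w(T)\le(d+1)c(T)$.

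Apply the Borchers–Du theorem to $T$ to obtain a cover $\mathcal C$. For $\tau\in\mathcal C$, let $T_\tau$ be the minimal subtree of $T$ containing $\tau$. Let $\mu_e$ and $\mu_v$ count the subtrees $T_\tau$ that contain the edge $e$ and the node $v$, respectively. Then $\sum_e w(e)(\mu_e-1)\le w(T)/q$.

Consider a non-terminal node $v$ of $T$. Each of the $\deg_T(v)$ components of $T-v$ contains a terminal. A set $\tau$ meets $\deg_{T_\tau}(v)$ of these components if $v\in T_\tau$, and only one otherwise. Since $\mathcal C$ is connected,

$$\sum_{\tau:\,v\in T_\tau}\big(\deg_{T_\tau}(v)-1\big)\ge\deg_T(v)-1,$$

which is the same as $\mu_v-1\le\sum_{e\ni v}(\mu_e-1)$. Therefore,

$$smt_k(S)\le\sum_v c(v)\mu_v\le c(T)+\sum_e w(e)(\mu_e-1)\le\Big(1+\frac{d+1}{q}\Big)c(T).$$

The last assertion is the case $q=1$. □

## 3 Hub decomposition

In this section we fix an integer $k\ge2$ and a rational $0<\delta<1$. We assume that $G$ is $d$-bounded, that no node weighs more than $k$, and that some graph $H$ on $h$ nodes is not an induced minor of $G$. We will delete the surroundings of a few places, called hubs, so that the remaining cheap paths join terminals only within small groups, apart from a few discarded terminals.

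### 3.1 Pieces and hubs

A node is *heavy* if its weight exceeds $\delta$. There are two types of *pieces*. A *heavy piece* is a single heavy node, and a *light piece* is a nonempty connected set of weight at most $\delta$.

A path of weight at most $R$, where $R\ge1$, can be cut into at most $3R/\delta$ pieces. Indeed, walk along the path and repeatedly remove either a heavy node or a longest initial subpath of weight at most $\delta$. Any two consecutive pieces together weigh more than $\delta$, so there are at most $2R/\delta+1$ pieces.

A *hub* is a pair $(X,P)$, where $P$ is a path between two terminals and $X$ is a piece contained in $P$. Its *zone* $Z(X)$ and its *core* are defined in $G$ as follows.

- Case 1: $X$ is light. The zone is the union of all connected sets of weight at most $2\delta$ that touch $X$. The core is $P$.
- Case 2: $X=\{u\}$ is heavy. The zone is the set of heavy nodes in $N[u]$. Choose a maximal independent subset $I$ of $N[Z(X)]$. The core consists of $P$, the set $I$, and one neighbor in $Z(X)$ of each node of $I\setminus Z(X)$.

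In both cases $X\subseteq Z(X)$, and the zone and the core can be computed in polynomial time. The *price* of a hub is one plus the weight of its core.

**Lemma 3.1** *The core of a hub $(X,P)$ is connected, contains a terminal, and weighs at most $c(P)+2dk$. Every connected set that touches $Z(X)$ can be joined to the core by adding nodes of total weight at most $2\delta$.*

*Proof* In Case 1, a set that touches $Z(X)$ touches some connected set of weight at most $2\delta$, which in turn touches $X\subseteq P$.

In Case 2, we have $Z(X)\subseteq N[u]\cap V_+$. So the core is connected and $|I|\le d$. At most $2d$ nodes of the core lie outside $P$, and each weighs at most $k$. A set that touches $Z(X)$ contains a node of $N[Z(X)]$, and so it touches $I$ by maximality. □

### 3.2 Splitting a set of terminals

Let $D$ be the union of the zones of all hubs created so far. The *proximity graph* $\Gamma(D)$ has node set $S$, and two terminals are adjacent in it if $G-D$ has a path of weight at most $k$ between them. Terminals in $D$ are isolated. As $D$ grows, $\Gamma(D)$ can only lose edges.

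For a set $W$ of $m$ terminals, put

$$r=\lceil m^{1/10}\rceil,\qquad R=2kr\lceil\log_2m\rceil,\qquad\lambda=3R/\delta,\qquad\theta=\lceil m^{3/2}\rceil .$$

Fix an integer $b\ge(30/\delta)^{10}$ such that every $m\ge b$ satisfies

$$d\lambda m^{1/2}(1+R+2dk)\le m^{9/10},\tag{1}$$

$$\frac{6h^2}{m}+\frac{720\,h^4d\lambda\theta}{m^2}<1.\tag{2}$$

The left sides are $O(d^2k^2\delta^{-1}m^{7/10}\log^2m)$ and $O(h^4dk\,\delta^{-1}m^{-2/5}\log m)$, respectively. Hence we can take $b=(dhk/\delta)^{O(1)}$.

The procedure Split in Table 2 is applied when $m\ge b$. Its first loop stores paths between terminals, each with a fixed cutting into pieces. A piece $X$ is *crowded* if at least $\theta$ of the paths stored so far in this call have a piece that is of the same type as $X$ and touches $X$.

**Table 2** The procedure Split$(W)$

```
mark every pair of distinct terminals of W as unserved;
while some unserved pair is joined in G − D by a path P of weight ≤ R do
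    cut P into at most λ pieces;
    if some piece X of P is crowded
        then create the hub (X, P) and set D ← D ∪ Z(X);
        else store P with its pieces and mark the pair as served;
Γ' ← Γ(D)[W];
while Γ' is not empty do
    pick s in Γ', and let C(i) be the set of terminals within i edges of s in Γ';
    take the least i ≥ 0 with |C(i+1)| ≤ (1 + 1/r)|C(i)|;
    output C(i) as a part, discard C(i+1) \ C(i), and delete C(i+1) from Γ'.
```

Every iteration of the first loop serves a pair or enlarges $D$, so Split runs in polynomial time. It stores at most $m^2/2$ paths. A stored path stays stored even if $D$ later meets it.

**Lemma 3.2** *A call of Split discards at most $m^{9/10}$ terminals and creates hubs of total price at most $m^{9/10}$.*

*Proof* With each part $C$ at most $|C|/r$ terminals are discarded. This gives the first claim.

We show that a stored piece $Y$ touches the piece $X$ of at most $d$ hubs that have the type of $Y$ and are created in this call. Note that the path of a new hub avoids all earlier zones.

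If $Y=\{v\}$ is heavy, the heavy pieces of these hubs are therefore distinct and mutually non-adjacent nodes of $N[v]$. So there are at most $d$ of them.

Suppose that $Y$ is light and touches the light pieces $X$ and $X'$ of two hubs, with $X$ created first. Choose $x'\in X'\cap N[Y]$. The set $Y\cup\{x'\}$ is connected, weighs at most $2\delta$, and touches $X$. Hence $x'\in Z(X)$, a contradiction.

There are at most $\lambda m^2/2$ stored pieces, counted with multiplicity, and the piece of each hub touches at least $\theta$ stored pieces of its own type. So at most $d\lambda m^2/(2\theta)\le d\lambda m^{1/2}$ hubs are created. The second claim now follows from Lemma 3.1 and (1). □

**Lemma 3.3** *At most $\frac52\,d\lambda\theta m^2$ ordered pairs of stored paths touch, including the pairs of identical paths.*

*Proof* Let $\nu\le m^2/2$ be the number of stored paths. No piece of a path was crowded when that path was stored. Hence at most $\nu\lambda\theta$ unordered pairs of distinct paths touch through two pieces of the same type.

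Now fix a stored heavy piece $\{v\}$. From each stored path that has a light piece touching $v$, choose one such piece. In the order of storage, every chosen piece touches at most $\theta-1$ earlier chosen pieces. So the chosen pieces can be colored with $\theta$ colors in such a way that pieces of one color do not touch. Each of them contains a neighbor of $v$, and $\alpha(N[v])\le d$. Thus each color is used at most $d$ times, and at most $d\theta$ pieces were chosen.

It follows that at most $\nu\lambda d\theta$ unordered pairs of paths touch through pieces of different types. The number of ordered pairs is at most $\nu+2(d+1)\nu\lambda\theta\le5d\nu\lambda\theta$. □

**Lemma 3.4** *When a call of Split ends, every part has at most $m/2$ terminals, and no edge of $\Gamma(D)$ joins two different parts.*

*Proof* The second claim holds because all remaining neighbors of a part are discarded.

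Let $C=C(i)$ be a part. By the choice of $i$, we have $m\ge|C|\ge(1+1/r)^i\ge2^{i/r}$, so $i\le r\log_2m$. Any two terminals of $C$ are therefore joined in $G-D$ by a path of weight at most $2ik\le R$. Since the first loop has ended, every pair in $C$ is served. Suppose that $|C|>m/2$. We find $H$ as an induced minor by the sampling argument of [17].

Let $H_1$ be $H$ together with a new node adjacent to all the others, so that $H_1$ has no isolated node. Let $H_2$ be obtained by subdividing every edge of $H_1$ twice. It has at most $3h^2$ edges. Map the nodes of $H_2$ to $C$ independently and uniformly at random. To each edge whose ends have different images, assign the stored path between these images.

The probability that the ends of some edge have the same image is at most $6h^2/m$. For two edges with no common end, the four images are independent. By Lemma 3.3, the probability that these edges are assigned touching paths is at most

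$$\frac{4\cdot\frac52\,d\lambda\theta m^2}{(m/2)^4}=\frac{160\,d\lambda\theta}{m^2}.$$

There are at most $9h^4/2$ such pairs of edges. By (2), there is a mapping in which every edge is assigned a path, and edges with no common end are assigned paths that do not touch.

For a node $x$ of $H_1$, let $A_x$ be the union of the paths assigned to the edges of $H_2$ at $x$. The sets $A_x$ are connected, and no two of them touch. For an edge $xy$ of $H_1$, the path assigned to its middle edge meets both $A_x$ and $A_y$. It has a subpath from $A_x$ to $A_y$ whose interior $I_{xy}$ is nonempty and avoids both sets. The set $I_{xy}$ touches no $A_z$ with $z\ne x,y$, and it touches no other such interior. Adding each $I_{xy}$ to one of $A_x$ and $A_y$ gives the branch sets of an induced minor $H_1$. Hence $H$ is an induced minor of $G$, a contradiction. □

### 3.3 The decomposition

Start with $D=\emptyset$ and the single part $S$. As long as some part has at least $b$ terminals, apply Split to it. Let $S_0$ be the set of all discarded terminals, and let $W_1,\dots,W_p$ be the final parts.

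**Theorem 3.5** *Under the assumptions of this section, the above process runs in polynomial time and produces hubs and a partition $S=S_0\cup W_1\cup\dots\cup W_p$ such that*

1. *$|W_i|<b$ for $1\le i\le p$;*
2. *no path of weight at most $k$ in $G-D$ joins two different sets $W_i$, where $D$ is the union of all zones;*
3. *$|S_0|$ plus the total price of the hubs is at most $\delta|S|$.*

*Proof* The running time and the first two properties follow from Lemma 3.4 and the fact that $D$ only grows. By Lemma 3.2, a call on $m$ terminals can be paid for by charging $2m^{-1/10}$ to each of them. The calls that involve a fixed terminal have sizes at least $b$, and each size is at most half of the preceding one. So each terminal is charged at most

$$\frac{2\,b^{-1/10}}{1-2^{-1/10}}\le30\,b^{-1/10}\le\delta .$$

This proves the third property. □

## 4 Approximation algorithms

In this section $G$ is $d$-bounded and excludes a graph on $h$ nodes as an induced minor. We first treat a single distance scale with an additive error, and then combine the scales.

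### 4.1 Single-scale algorithm

An instance has *bottleneck at most $B$* if $K[S]$ has a spanning tree whose edges all have length at most $B$. In such an instance, any partition of the terminals into $\ell$ classes can be linked up by $\ell-1$ edges of that tree.

The Single-Scale Algorithm receives such an instance with $B>0$, an integer $k\ge2$, and a rational $0<\eta\le1$. By scaling, assume that $B=1$.

Every member $\tau$ of a cheapest $k$-restricted Steiner cover has $cost(\tau)\le k-1$, since it could be replaced by at most $k-1$ pairs of cost at most one. Deleting the nodes of weight more than $k$ therefore preserves both $smt_k(S)$ and the bound on the bottleneck. After this deletion, Theorem 3.5 applies. The algorithm is given in Table 3.

**Table 3** Single-Scale Algorithm

```
delete all nodes of weight more than k;
compute the decomposition of Theorem 3.5 with δ = η/(2k+1);
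if S_0 is empty, move one terminal into S_0;
A ← the union of S_0 and the cores of all hubs;
for each i, find a lightest set U_i such that every terminal of W_i
    is connected to A in G[U_i ∪ W_i ∪ A];
U ← S ∪ A ∪ U_1 ∪ ... ∪ U_p;
while two terminals at distance ≤ 1 lie in different components of G[U] do
    add a lightest path between them to U;
output the component of G[U] that contains S.
```

Finding $U_i$ is an instance of NWST with at most $b$ terminals, once $A$ is identified to a single terminal. The Dreyfus–Wagner recursion [11], which works equally with node weights, solves it in time $3^b\cdot\mathrm{poly}$.

**Theorem 4.1** *Let $G$ be $d$-bounded and exclude a graph on $h$ nodes as an induced minor. On an instance with bottleneck at most $B$, the Single-Scale Algorithm finds a solution of weight at most $smt_k(S)+\eta B|S|$ in time $2^{(dhk/\eta)^{O(1)}}\cdot\mathrm{poly}$.*

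*Proof* Let $B=1$. Before the last loop, every terminal is connected to $A$. The number of components of $G[A]$ is at most $|S_0|$ plus the number of hubs, and the last loop adds fewer paths than that. By Theorem 3.5, these paths and $A$ together weigh at most $\delta|S|$. So it suffices to prove

$$\sum_i c(U_i)\le smt_k(S)+2k\delta|S|.\tag{3}$$

Let $\mathcal C$ be a cheapest $k$-restricted Steiner cover with as few members as possible, so that $|\mathcal C|<|S|$. For $\tau\in\mathcal C$, let $T_\tau\supseteq\tau$ be a connected set of weight $cost(\tau)\le k$. A *fragment* of $\tau$ is either a component of $G[T_\tau\setminus D]$ that contains a terminal of $\tau\setminus S_0$, or a single terminal of $\tau\setminus S_0$ that lies in $D$.

The fragments of $\tau$ are disjoint, and there are at most $k$ of them. By the second property in Theorem 3.5, all terminals of $\tau\setminus S_0$ in one fragment belong to the same $W_i$. Assign the fragment to this index $i$.

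If $T_\tau$ meets $D$, then every fragment of $\tau$ touches $D$, because $T_\tau$ is connected. In this case Lemma 3.1 gives each fragment a *connector* of weight at most $2\delta$ that joins it to $A$. Let $U_i'$ be the union of the fragments assigned to $i$ and their connectors. Then

$$\sum_i c(U_i')\le smt_k(S)+2k\delta|S|.$$

It remains to show that $U_i'$ is a candidate for $U_i$. Let $Y$ be the set of terminals of $W_i$ that are not connected to $A$ in $G[U_i'\cup W_i\cup A]$, and suppose that $Y\neq\emptyset$. Since $S_0\ne\emptyset$, we have $Y\ne S$. So some $\tau\in\mathcal C$ contains terminals $s\in Y$ and $t\notin Y$.

The fragment of $\tau$ containing $s$ is assigned to $i$, and it has no connector because $s\in Y$. Hence $T_\tau$ avoids $D$, and this fragment is all of $T_\tau$. It follows that $t\in S_0$ or $t\in W_i\setminus Y$. In either case $s$ is connected to $A$ through $t$, a contradiction. Thus $c(U_i)\le c(U_i')$, and (3) holds. □

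### 4.2 Multi-scale algorithm

Given $0<\varepsilon\le1$, put

$$q=\lceil(4d+8)/\varepsilon\rceil,\qquad k=2^q,\qquad g=kq,\qquad\eta=g^{-q}.$$

Let $M$ be a minimum spanning tree of $K[S]$. The *level* of an edge of length $\ell>0$ is $\lfloor\log_g\ell\rfloor$. Choose $a\in\{0,\dots,q-1\}$ such that the edges of $M$ with level congruent to $a$ modulo $q$ have total length at most $mst(S)/q$. These edges and the edges of length zero are called *prepaid*. For $j\in\mathbb Z$, let

$$L_j=g^{\,a+1+jq},\qquad B_j=L_{j+1}/g=g^{\,q-1}L_j .$$

Every other edge of $M$ has length in $[L_j,B_j)$ for exactly one $j$, and is called a *$j$-edge*.

A *$j$-block* is the terminal set of a component of the spanning forest of $M$ formed by the edges shorter than $L_j$. A $(j+1)$-block $X$ spans a subtree of $M$. Let $m_{j,X}$ be the number of $j$-edges in this subtree. Removing them splits $X$ into $m_{j,X}+1$ *groups*, each consisting of $j$-blocks linked by prepaid edges. Let $S_{j,X}$ contain one representative terminal from each group. The algorithm is given in Table 4.

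**Table 4** Multi-Scale Algorithm

```
U ← S together with a lightest path for each prepaid edge of M;
for each j such that M has a j-edge, in increasing order, do
    for each (j+1)-block X with m(j,X) ≥ 1 do
        let c' be zero on U and equal to c elsewhere;
        run the Single-Scale Algorithm with weights c', terminals S(j,X),
            and parameters B_j, k, η;
        add its output to U;
output the component of G[U] that contains S.
```

By induction, when round $j$ starts, every $j$-block lies in one component of $G[U]$, and hence so does every group. The $j$-edges then show that the instance on $S_{j,X}$ has bottleneck at most $B_j$ under $c'$. This instance is still $d$-bounded, so Theorem 4.1 applies. After round $j$, every $(j+1)$-block lies in one component of $G[U]$. The output is therefore a solution.

**Theorem 4.2** *Let $G$ be $d$-bounded and exclude a graph on $h$ nodes as an induced minor. Given $d$, $h$ and $0<\varepsilon\le1$, the Multi-Scale Algorithm deterministically finds a solution of weight at most $(1+\varepsilon)\,smt(S)$. Its running time is*

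$$\exp\!\big(h^{O(1)}\,2^{O(d^2/\varepsilon^2)}\big)$$

*times a polynomial in the input size whose degree is an absolute constant.*

*Proof* There are fewer than $|S|$ calls of the Single-Scale Algorithm, and $k/\eta=2^{O(q^2)}$. So the running time follows from Theorem 4.1.

Let $\sigma_{j,X}$ be the value of $smt_k(S_{j,X})$ under the weights $c'$ of the corresponding call. Summing over all calls,

$$c(U)\le\frac{mst(S)}q+\sum_{j,X}\sigma_{j,X}+\sum_{j,X}\eta B_j(m_{j,X}+1).\tag{4}$$

Since $\eta B_j=L_j/g$ and every $j$-edge has length at least $L_j$, the last sum is at most $2\,mst(S)/g\le mst(S)/q$.

To bound the middle sum, let $\mathcal C$ be a cheapest $k$-restricted Steiner cover of $S$ under the original weights. The path of $M$ between two terminals has no edge longer than their distance. Hence a set $\tau$ with $cost(\tau)<L_j$ lies within one $j$-block.

Fix a call $(j,X)$. Let $\mathcal C_{j,X}$ consist of the sets $\tau\in\mathcal C$ with $\tau\subseteq X$ and $L_j\le cost(\tau)<L_{j+1}$. Call a terminal of $X$ *exposed* if it belongs to a member of $\mathcal C$ of cost at least $L_{j+1}$, and let $t_{j,X}$ be the number of exposed terminals.

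Replace each $\tau\in\mathcal C_{j,X}$ by the representatives of the groups that it meets, and omit singletons. This gives a hypergraph on $S_{j,X}$. Each group is connected through nodes of $c'$-weight zero, so each new set costs at most $cost(\tau)$ under $c'$.

Let $Y$ be the union of the groups in one component of this hypergraph. A member of $\mathcal C$ that meets $Y$ and costs less than $L_{j+1}$ either lies within one group or belongs to $\mathcal C_{j,X}$. In both cases it is contained in $Y$. As $\mathcal C$ is connected, either $Y=S$ or $Y$ contains an exposed terminal. So the hypergraph has at most $\max\{1,t_{j,X}\}$ components. Linking them by pairs of cost at most $B_j$ gives

$$\sigma_{j,X}\le\sum_{\tau\in\mathcal C_{j,X}}cost(\tau)+t_{j,X}B_j .$$

The families $\mathcal C_{j,X}$ are disjoint. Moreover,

$$\sum_{j,X}t_{j,X}B_j\le\sum_{\tau\in\mathcal C}\ \sum_{j:\,L_{j+1}\le cost(\tau)}\frac{kL_{j+1}}g\le\frac{2k}{g}\,smt_k(S)=\frac2q\,smt_k(S).$$

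Substituting into (4) and using Lemma 2.1 and $q\ge2$, we obtain

$$c(U)\le\Big(1+\frac2q\Big)smt_k(S)+\frac2q\,mst(S)\le\Big(1+\frac{4d+8}{q}\Big)smt(S)\le(1+\varepsilon)\,smt(S).$$

This proves the theorem. □

**Corollary 4.3** *For every fixed $h$, the edge-weighted Steiner tree problem has a deterministic EPTAS in $K_h$-minor-free graphs.*

*Proof* We may assume that $h\ge4$. Subdivide every edge once, give the new node the weight of that edge, and give the old nodes weight zero. The result is an equivalent instance of NWST. It has no $K_h$ minor, and hence no $K_h$ induced minor. Every node of positive weight has exactly two neighbors, both of weight zero, so the instance is $2$-bounded. □

## 5 Classes of bounded independence

### 5.1 Exact algorithm

Korhonen [16] proved that graphs of bounded degree that exclude a fixed grid as an induced minor have bounded treewidth. Every planar graph is an induced minor of some grid, so the same holds for any excluded planar graph. We transfer this to bounded independence.

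**Lemma 5.1** *Fix $d$ and a planar graph $H$. NWST is solvable in polynomial time in graphs of local independence at most $d$ that exclude $H$ as an induced minor.*

*Proof* Let $N^i[v]$ be the set of nodes within $i$ hops of $v$. Every node of $N^{i+1}[v]$ is within two hops of any maximal independent subset of $N^i[v]$. Hence $\alpha(N^i[v])\le d^i$ by induction.

Let $I$ be a maximal independent set of $G$. Join every two nodes of $I$ that are at most three hops apart by a path with at most three edges. Let $G_0$ be the subgraph induced by $I$ and these paths. If an inner node of such a path is adjacent to $v$, then both ends of the path lie in $N^3[v]$. So $G_0$ has maximum degree at most $d+d^6$. By Korhonen's theorem, it has a tree decomposition of constant width $w$, which can be found in polynomial time [4].

For $v\in V$, choose $\pi(v)\in I\cap N[v]$, and let $Y_v$ be the set of nodes within three hops of $\pi(v)$ in $G_0$. The sets $Y_v$ are connected, and $Y_u$ meets $Y_v$ whenever $uv\in E$. Replacing each bag by the set of all $v$ such that $Y_v$ meets the bag thus gives a tree decomposition of $G$. Each new bag $Q$ lies within four hops of the old bag, so $\alpha(N[Q])\le\beta$, where $\beta=(w+1)d^5$.

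Let $O$ be an inclusion-minimal optimal solution. Every non-terminal $u\in O$ is a cut node of $G[O]$. So, in a depth-first search tree of $G[O]$ rooted at a terminal, $u$ has a child $u'$ that is adjacent to no proper ancestor of $u$. The nodes $u'$ are distinct, and every edge between two of them is a tree edge. They therefore induce a forest, and half of any set of them can be chosen independent. It follows that each bag contains at most $2\beta$ non-terminals of $O$.

Now run the usual dynamic program for Steiner trees on this decomposition, choosing at most $2\beta$ non-terminals in any bag. A state records these non-terminals and a partition of the components that they induce together with the terminals of the bag. There are at most $\beta$ such components. So there are polynomially many states, and the solution $O$ is among those considered. □

### 5.2 Hardness

We say that a class $\mathcal G$ *efficiently contains* a class $\mathcal F$ if, given $F\in\mathcal F$, one can construct in polynomial time a graph in $\mathcal G$ together with the branch sets of an induced minor $F$.

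**Lemma 5.2** *Let $F$ be a connected graph with edge lengths $w$ and a set of terminals. Suppose that we are given branch sets in $G$ of an induced minor equal to $F$ with every edge subdivided once. Then one can choose weights and terminals in $G$ so that the two optima are equal and every solution in $G$ yields a Steiner tree in $F$ of no greater weight. Both steps take polynomial time.*

*Proof* Denote the branch sets by $X_v$ and $X_e$, for the nodes $v$ and edges $e$ of $F$. For $e=uv$, take a path $P_e$ in $X_e$ with the fewest nodes from a neighbor of $X_u$ to a neighbor of $X_v$. Its first node $p_e$ is its only node adjacent to $X_u$.

Give $p_e$ the weight $w(e)$. Give weight zero to the rest of $P_e$ and to all sets $X_v$, and give weight $w(F)+1$ to all other nodes. For each terminal $v$ of $F$, make one node of $X_v$ a terminal.

A Steiner tree in $F$ gives a solution of the same weight. Conversely, consider a solution $U$. If it contains a node of weight $w(F)+1$, then any spanning tree of $F$ is lighter. Otherwise, $U$ can pass from one set $X_u$ to the next set $X_v$ only through $p_{uv}$. Hence the edges $e$ with $p_e\in U$ connect the terminals of $F$. □

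The edge-weighted Steiner tree problem is NP-hard in planar graphs [13]. In general graphs it is NP-hard to approximate within any factor below $96/95$ [8]. Together with Theorem 4.2 and the last two lemmas, these facts give the classification.

**Theorem 5.3** *Let $\mathcal G$ be a class of bounded independence, and consider NWST on $\mathcal G$ with arbitrary nonnegative weights.*

1. *If $\mathcal G$ excludes some planar graph as an induced minor, then NWST is solvable in polynomial time. If $\mathcal G$ efficiently contains all planar graphs, then it is NP-hard.*
2. *If $\mathcal G$ excludes some graph as an induced minor, then NWST has a deterministic EPTAS. If $\mathcal G$ efficiently contains all graphs, then it is NP-hard to approximate within any factor below $96/95$.*

The word "efficiently" cannot be dropped. Take the cubic graphs on $n$ nodes, for all $n$, with every edge subdivided $2^n$ times. They contain all graphs as induced minors. Yet NWST is polynomial on them, because one can try all choices of the branch nodes and of the fully used paths.

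The two-hop condition also cannot be weakened to the one-hop condition that suffices for the constant ratios in [23]. Given a cubic graph $F$, form a clique on its nodes, each of weight one. For each edge of $F$, add a terminal adjacent to its two ends. Every neighborhood has independence number at most four. The graph is chordal, so it excludes the four-cycle as an induced minor. However, its solutions correspond to the vertex covers of $F$, and finding a minimum vertex cover in a cubic graph is APX-hard [1].

### 5.3 Geometric thresholds

Let $0<\gamma\le1$. A graph is a *$\gamma$-quasi unit disk graph* if its nodes can be mapped to the plane so that nodes at distance at most $\gamma$ are adjacent and nodes at distance more than one are not. UDGs are the case $\gamma=1$. A *unit ball graph in a slab of height $t$* has its nodes in $\mathbb R^2\times[0,t]$, and two nodes are adjacent if and only if their distance is at most one. The value $1/\sqrt2$ and the crossing property used below are familiar from geometric routing [18].

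**Theorem 5.4** *NWST has a deterministic EPTAS, which needs no coordinates, in $\gamma$-quasi unit disk graphs with $\gamma\ge1/\sqrt2$ and in unit ball graphs in a slab of height $t\le1/\sqrt2$. For every fixed $\gamma<1/\sqrt2$ and every fixed $t>1/\sqrt2$, it is NP-hard to approximate within any factor below $96/95$ in the respective class.*

*Proof* For $t<1$, projection to the plane shows that a unit ball graph in a slab of height $t$ is a $\sqrt{1-t^2}$-quasi unit disk graph. So it suffices to prove the first claim for quasi unit disk graphs and the second for slabs with $1/\sqrt2<t<1$. By an area argument, $\gamma$-quasi unit disk graphs have local independence at most $(1+4/\gamma)^2$.

Let $\gamma\ge1/\sqrt2$, and draw the edges as segments. Suppose that two segments of length at most one, possibly degenerate, share a point $z$. Independently choose a random end $x$ of the first and a random end $y$ of the second, each with mean $z$. Then

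$$\mathbb E|x-y|^2=\mathbb E|x-z|^2+\mathbb E|y-z|^2\le\tfrac14+\tfrac14 .$$

So some end of one segment is within distance $1/\sqrt2$ of some end of the other. Hence node sets that do not touch have disjoint drawings.

If the once-subdivided $K_5$ were an induced minor, then paths through its branch sets would give a continuous map from $K_5$ to the plane in which disjoint edges have disjoint images. No such map exists [22]. The first claim now follows from Theorem 5.3.

Next let $1/\sqrt2<t<1$, and let $F$ be a graph on $\{1,\dots,n\}$. For $1\le i\le n$, let *row* $i$ consist of the points $(x,4i,0)$, and let *column* $i$ consist of the points $(4i+\frac12,\,y+\frac12,\,t)$, where $x$ and $y$ range over the integers from $0$ to $4n+4$. Each row and each column induces a path. No two of these paths touch, since the squared distance between a row and a column is at least $\frac12+t^2>1$.

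The point $z_{ij}=(4j+\frac12,\,4i,\,\frac t2)$ is adjacent to row $i$ and to column $j$. It is adjacent to no other row, column, or point of this form. Add $z_{ii}$ for every $i$, and add $z_{ij}$ for every edge $ij$ of $F$ with $i<j$. Let branch set $i$ consist of row $i$, column $i$, and the added points $z_{ij}$ with first index $i$. These sets exhibit $F$ as an induced minor. So the class efficiently contains all graphs, and the second claim follows from Theorem 5.3. □
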